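# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR MINIMALLY BIASED REGRESSION AND AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A short proof is given of the theorem of McMurry and Politis on the bias and asymptotic normality of the flat-top Nadaraya–Watson estimator for strongly mixing data. One elementary inequality for characteristic functions reduces the dependent case to the independent case, with no blocking, truncation or Gaussian interpolation. The proof also removes the condition tying the bandwidth to the mixing rate, and it needs conditional moment bounds only near the point of estimation.

**Key-Words:**

- *nonparametric regression; autoregression; strong mixing; characteristic function.*

**AMS Subject Classification:**

- 62G08, 60F05.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be identically distributed pairs of real random variables. They may be independent, or they may come from a time series, as in autoregression, where $Y_j=X_{j+1}$. Given a kernel $K$ and a bandwidth $h$, the estimator of Nadaraya [10] and Watson [18] for $r(x)=E[Y_1\mid X_1=x]$ is

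$$\hat r(x):=\frac{\sum_{j=1}^n Y_j\,K\big((X_j-x)/h\big)}{\sum_{j=1}^n K\big((X_j-x)/h\big)} . \tag{1.1}$$

McMurry and Politis [9] showed that with a smooth flat-top kernel, $\hat r(x)$ is asymptotically normal with bias $o(h^k)$ whenever $r$ and the design density have $k$ continuous derivatives near $x$. Their main result, Theorem 5.1, covers strongly mixing data, and their Theorem 4.1 covers i.i.d. data. We reprove both, under the same numbers.

The difficulty lies in the dependence. Limit theorems of this kind go back to Robinson [16], and the proof in [9] follows Masry and Fan [8]. It computes the variance of a kernel sum, cuts the sum into large and small blocks, discards the small blocks, decouples the large ones, truncates the responses to check Lindeberg's condition, and removes the truncation. This scheme remains in use; see Schafgans and Zinde-Walsh [17].

The main alternative is Lindeberg's replacement method, developed for dependent variables by Rio [15], Coulon-Prieur and Doukhan [3], and Neumann [11]. For kernel estimation in this line of work, see Ango Nze, Bühlmann and Doukhan [1], El Machkouri [5], and El Machkouri, Fan and Reding [6]. The method avoids blocks and is known to permit minimal bandwidth conditions. In exchange, one interpolates with a Gaussian sum, expands a test function, and controls the effect of dependence on the first and second order terms separately.

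The work closest to ours is that of Bardet, Doukhan, Lang and Ragache [2]. They reduce the dependence part of a central limit theorem to bounding $\sum_j|\operatorname{cov}(e^{i(\xi_1+\dots+\xi_{j-1})},e^{i\xi_j})|$, and apply this to kernel density estimators, whose summands are bounded and Lipschitz, under weak dependence. The same covariances underlie the inequality of Newman [12] for associated variables. We start from them too, and expand each one by the telescoping device of Rio's method (see [15, 5]).

Neither step is new. Our point is that together they dispose of the dependence under the hypotheses of [9], including unbounded responses. They leave one covariance for each pair of observations, and these obey the two bounds normally used just to compute the variance. Thus the variance estimate with which the blocking proof begins already gives the limit law, and all its later steps can be omitted. Apart from basic limit theory, we quote only Liapunov's theorem for independent variables and Davydov's covariance inequality.

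Sections 2 and 3 describe the kernels, the notation and the bias. Independent data are treated in Section 4 and mixing data in Section 5. All proofs are in Section 6.

## 2. INFINITE ORDER KERNELS

Throughout, a point $x\in\mathbb R$ and an integer $k\ge0$ are fixed, and $i=\sqrt{-1}$. The letter $C$ denotes finite constants that do not depend on $n$, $h$ or the indices of the observations. We use the smooth version, adopted in [9], of the flat-top kernels of Politis and Romano [14].

**Definition 2.1.** An infinitely differentiable flat-top kernel is a function
$$K(v)=\frac1{2\pi}\int\lambda(s)e^{-isv}\,ds$$
that decays faster than every power of $1/|v|$, where $\lambda$ is real, even, integrable, infinitely differentiable, and equal to $1$ near the origin.

In [9] the rapid decay is stated as a property of the class and is used in the bias calculation; we have written it into the definition. It follows by integration by parts when the derivatives of $\lambda$ are integrable, for instance when $\lambda$ has compact support.

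By Fourier inversion, $i^j\int v^jK(v)\,dv=\lambda^{(j)}(0)$. Hence, whatever the value of $k$,

$$|K(v)|\le C(1+|v|)^{-k-2},\qquad \int K(v)\,dv=1,\qquad \int v^jK(v)\,dv=0\quad(1\le j\le k). \tag{2.1}$$

From now on $K$ may be any real measurable function satisfying (2.1). The following form of Bochner's lemma (compare Parzen [13]) will give both the bias and the marginal moments.

**Lemma 2.1.** *Let $|L(v)|\le C(1+|v|)^{-2}$, and let $\psi$ be the sum of a bounded function and an integrable function. As $h\to0$, the integral $\int\psi(x+hv)L(v)\,dv$ stays bounded if $\psi$ is bounded near $x$, and tends to $\psi(x)\int L$ if $\psi$ is continuous at $x$.*

## 3. BACKGROUND AND NOTATION

The pairs $(X_j,Y_j)$, $j\ge1$, are identically distributed, $X_1$ has density $f$, and $EY_1^2<\infty$. Put $\sigma^2(u):=\operatorname{var}[Y_1\mid X_1=u]$ and $g:=rf$, and note that $g$ is integrable. Then $\hat r(x)=\hat g/\hat f$, where

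$$\hat f:=\frac1{nh}\sum_{j=1}^nK\Big(\frac{X_j-x}h\Big),\qquad \hat g:=\frac1{nh}\sum_{j=1}^nY_j\,K\Big(\frac{X_j-x}h\Big).$$

When $\hat f=0$, the estimator may be given any value.

**Assumption 1.** The bandwidths $h=h_n>0$ satisfy $h\to0$ and $nh\to\infty$.

**Assumption 2.** The functions $f$ and $r$ are $k$ times continuously differentiable near $x$, the function $\sigma^2$ is continuous at $x$, and $f(x)>0$.

We center the estimator at the nonrandom number $r_n:=E\hat g/E\hat f$.

**Lemma 3.1.** *Under Assumptions 1 and 2, $E\hat f=f(x)+o(h^k)$ and $E\hat g=g(x)+o(h^k)$. Consequently $r_n$ is defined for large $n$, and $r_n=r(x)+o(h^k)$.*

To describe the random error, fix real $a$ and $b$, and set
$$V_j:=a+bY_j,\qquad W_j:=V_j\,K\big((X_j-x)/h\big),$$
$$S_n(a,b):=\frac1{\sqrt{nh}}\sum_{j=1}^n(W_j-EW_j)=\sqrt{nh}\,\Big[a(\hat f-E\hat f)+b(\hat g-E\hat g)\Big].$$

Both theorems will follow from the convergence

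$$S_n(a,b)\xrightarrow{\mathcal D}N\big(0,\theta(a,b)\big),\qquad \theta(a,b):=\Big[\big(a+b\,r(x)\big)^2+b^2\sigma^2(x)\Big]f(x)\int K^2, \tag{3.1}$$

where $N(0,0)$ is the point mass at zero.

## 4. THE ESTIMATOR FOR I.I.D. DATA

For independent data one further condition is enough.

**Assumption 3.** For some $\delta>2$, $E|Y_1|^\delta<\infty$ and $E[|Y_1|^\delta\mid X_1=u]$ is bounded for $u$ near $x$.

**Lemma 4.1.** *Under Assumptions 1–3, for all real $a$ and $b$,*
$$E|W_1|=O(h),\qquad E|W_1|^\delta=O(h),\qquad h^{-1}EW_1^2\to\theta(a,b). \tag{4.1}$$
*If the pairs are also independent, then (3.1) holds.*

**Theorem 4.1.** *If the pairs are i.i.d. and Assumptions 1–3 hold, then*
$$\sqrt{nh}\,\Big(\hat r(x)-r(x)+o(h^k)\Big)\xrightarrow{\mathcal D}N\Big(0,\ \frac{\sigma^2(x)}{f(x)}\int K^2\Big),$$
*where the $o(h^k)$ term is the nonrandom quantity $r(x)-r_n$.*

## 5. DEPENDENT DATA AND AUTOREGRESSION

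We now show that dependence changes the characteristic function of $S_n(a,b)$ by only $o(1)$.

**Definition 5.1.** Let $\mathcal F_l^m$ denote the $\sigma$-field generated by the pairs with indices from $l$ to $m$. The strong mixing coefficients are
$$\alpha(m):=\sup\Big\{|P(A\cap B)-P(A)P(B)|:\ l\ge1,\ A\in\mathcal F_1^l,\ B\in\mathcal F_{l+m}^\infty\Big\}.$$

Write $\gamma:=1-2/\delta$ and $\|U\|_\delta:=(E|U|^\delta)^{1/\delta}$. The next inequality takes the place of the blocking argument.

**Lemma 5.1.** *Let $\delta>2$, and for each $j$ let $\xi_j$ be a real function of $(X_j,Y_j)$ with $\|\xi_j\|_\delta<\infty$. Then*
$$\Big|E\prod_{j=1}^ne^{i\xi_j}-\prod_{j=1}^nEe^{i\xi_j}\Big|\le\sum_{1\le l<j\le n}\min\Big\{E|\xi_l\xi_j|+E|\xi_l|\,E|\xi_j|,\ \ 32\,\alpha(j-l)^\gamma\|\xi_l\|_\delta\|\xi_j\|_\delta\Big\}. \tag{5.1}$$

For kernel sums, the first bound is small because two given observations rarely both fall near $x$. The second is small when the observations are far apart in time. We make one assumption for each.

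**Assumption 4.** There are an open interval $I\ni x$ and a constant $M$ such that, for all $l<j$, the pair $(X_l,X_j)$ has a density $f_{l,j}$ and
$$f_{l,j}(u,v)\le M,\qquad E[Y_l^2+Y_j^2\mid X_l=u,X_j=v]\le M\qquad(u,v\in I).$$

**Assumption 5.** With $\delta$ as in Assumption 3, $\sum_{m\ge1}m^\gamma\alpha(m)^\gamma<\infty$.

**Lemma 5.2.** *Under Assumptions 1–5, (3.1) holds for all real $a$ and $b$.*

The main theorem follows.

**Theorem 5.1.** *Under Assumptions 1–5,*
$$\sqrt{nh}\,\Big(\hat r(x)-r(x)+o(h^k)\Big)\xrightarrow{\mathcal D}N\Big(0,\ \frac{\sigma^2(x)}{f(x)}\int K^2\Big),$$
*where the $o(h^k)$ term is the nonrandom quantity $r(x)-r_n$. In particular, this term may be omitted if $nh^{2k+1}$ is bounded.*

**Remark 5.1.** Theorems 4.1 and 5.1 contain their namesakes in [9], where $f$ and $r$ have $p$ and $q$ derivatives and $k=\min\{p,q\}$. The hypotheses correspond as follows.

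| Assumption here | Implied in [9] by |
|---|---|
| 1 | Assumption 1 |
| 2 | the smoothness hypothesis, with Assumptions 2 and 4 |
| 3 | Assumption 5 (i.i.d. case) or 7(iii) (mixing case) |
| 4 | stationarity and Assumption 7(i)–(ii), which take $I=\mathbb R$ |
| 5 | Assumption 7(iii), which requires $\sum m^\beta\alpha(m)^\gamma<\infty$ for some $\beta>\gamma$ |

Assumptions 6 and 8 of [9] are not needed. Neither is the continuity of truncated conditional moments, which is assumed during the proof of Lemma 5.2 there. Assumption 8 asks for integers $s_n\to\infty$ with $s_n=o(\sqrt{nh})$ and $\sqrt{n/h}\,\alpha(s_n)\to0$. When $\alpha(m)$ is of exact order $m^{-c}$, this forces $n^{c-1}h^{c+1}\to\infty$, which is more than $nh\to\infty$.

**Remark 5.2.** The local form of Assumption 4 matters in autoregression. If $Y_1=X_2$, a global bound on $E[Y_1^2\mid X_1,X_2]$ forces the process to be bounded. The local assumptions hold, for example, for every nondegenerate stationary Gaussian AR(1) process. Indeed, the covariance matrices of $(X_l,X_j)$, $l<j$, are then uniformly nonsingular, so the joint densities and conditional moments are uniformly bounded on bounded sets. The mixing coefficients decay geometrically; see Doukhan [4].

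## 6. TECHNICAL PROOFS

We use two classical results.

*Liapunov's theorem.* Suppose each row of a triangular array consists of independent centered variables. If the row sums of the variances tend to $\theta\ge0$, and the row sums of the absolute moments of some order $\delta>2$ tend to $0$, then the row sums of the array converge in law to $N(0,\theta)$.

*Davydov's inequality* (Hall and Heyde [7], Corollary A.2). Let $\delta>2$, and let $U,V\in L^\delta$ be real and measurable with respect to $\mathcal F_1^l$ and $\mathcal F_{l+m}^\infty$ respectively. Then
$$|\operatorname{cov}(U,V)|\le8\,\alpha(m)^{1-2/\delta}\|U\|_\delta\|V\|_\delta .$$
For complex variables we keep the convention $\operatorname{cov}(U,V)=E[UV]-EU\,EV$. Separating real and imaginary parts gives the same inequality with $32$ in place of $8$.

**Proof of Lemma 2.1:** In either case $\psi$ is bounded on some interval $[x-\eta,x+\eta]$. Substituting $u=hv$ shows that the region $|hv|>\eta$ contributes at most
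$$Ch\int_{|u|>\eta}|\psi(x+u)|\,u^{-2}\,du=O(h).$$
On the remaining region the integrand is bounded in modulus by $C|L(v)|$. This gives the first claim, and dominated convergence gives the second. □

**Proof of Lemma 3.1:** Let $T$ be the Taylor polynomial of $g$ at $x$ of degree $k$, and write
$$g(u)=T(u)+(u-x)^k\psi(u),\qquad\psi(x)=0 .$$
By Taylor's theorem $\psi$ is continuous at $x$. Outside any neighborhood of $x$, the function $g(u)/(u-x)^k$ is integrable and $T(u)/(u-x)^k$ is bounded. So Lemma 2.1 applies to $\psi$, with $L(v)=v^kK(v)$. Since $\int T(x+hv)K(v)\,dv=g(x)$ by (2.1),
$$E\hat g=\int g(x+hv)K(v)\,dv=g(x)+h^k\int\psi(x+hv)\,v^kK(v)\,dv=g(x)+o(h^k).$$
The same argument applies to $f$. The claim about $r_n$ follows because $f(x)>0$. □

**Proof of Lemma 4.1:** For $s\in\{1,2,\delta\}$,
$$E|W_1|^s=h\int\psi_s(x+hv)\,|K(v)|^s\,dv,\qquad\psi_s(u):=E\big[|V_1|^s\mid X_1=u\big]f(u).$$
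By Assumptions 2 and 3, each $\psi_s$ is integrable and bounded near $x$, and $\psi_2=[(a+br)^2+b^2\sigma^2]f$ is continuous at $x$. Lemma 2.1 now gives (4.1).

By (4.1), the variances of the $n$ summands of $S_n(a,b)$ add up to $h^{-1}\operatorname{var}W_1\to\theta(a,b)$. Their absolute moments of order $\delta$ add up to at most
$$n\,(nh)^{-\delta/2}\,2^\delta E|W_1|^\delta=O\big((nh)^{1-\delta/2}\big)\to0 .$$
For independent pairs, Liapunov's theorem therefore gives (3.1). □

**Proof of Lemma 5.1:** Put $z_j:=e^{i\xi_j}$, $P_0:=1$ and $P_j:=z_1\cdots z_j$. Both of the following sums telescope:
$$EP_n-\prod_{j=1}^nEz_j=\sum_{j=1}^n\operatorname{cov}(P_{j-1},z_j)\prod_{m=j+1}^nEz_m,\qquad P_{j-1}=1+\sum_{l=1}^{j-1}P_{l-1}(z_l-1).$$
Insert the second into the first. Since $|Ez_m|\le1$ and additive constants do not affect a covariance,
$$\Big|EP_n-\prod_{j=1}^nEz_j\Big|\le\sum_{l<j}\Big|\operatorname{cov}\big(P_{l-1}(z_l-1),\ z_j-1\big)\Big| .$$
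The variable $P_{l-1}(z_l-1)$ is $\mathcal F_1^l$-measurable and has modulus at most $|\xi_l|$. The variable $z_j-1$ is $\mathcal F_j^\infty$-measurable and has modulus at most $|\xi_j|$. The triangle inequality gives the first bound in (5.1), and Davydov's inequality gives the second. □

**Proof of Lemma 5.2:** We first check that
$$E|W_lW_j|\le Ch^2\qquad(l<j). \tag{6.1}$$
Conditioning on $(X_l,X_j)$ and using Assumption 4, we see that the event $\{X_l\in I,\ X_j\in I\}$ contributes at most $C(h\int|K|)^2$. Off this event, (2.1) bounds one kernel factor by $Ch^2$ and the other by $C$. Since $E|V_lV_j|\le EV_1^2<\infty$, (6.1) follows.

Fix $t\in\mathbb R$, take $\xi_j:=tW_j/\sqrt{nh}$, and let $\Delta_n$ be the left side of (5.1). Centering the $\xi_j$ multiplies both terms in $\Delta_n$ by the same number of modulus one. Thus $\Delta_n$ is the distance, at $t$, between the characteristic function of $S_n(a,b)$ and that of the same sum formed from i.i.d. copies of $(X_1,Y_1)$. By Lemma 4.1 and Lévy's continuity theorem, it suffices to prove $\Delta_n\to0$.

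From (4.1) and (6.1),
$$E|\xi_l\xi_j|+E|\xi_l|\,E|\xi_j|\le\frac{Ch}n,\qquad\|\xi_l\|_\delta\|\xi_j\|_\delta\le\frac{Ch^{2/\delta}}{nh}=\frac{Ch^{-\gamma}}n .$$
Each lag $m=j-l$ occurs fewer than $n$ times in (5.1). Hence, for every $\varepsilon>0$,
$$\Delta_n\le C\sum_{m\ge1}\min\big\{h,\ h^{-\gamma}\alpha(m)^\gamma\big\}\le C\varepsilon+C\varepsilon^{-\gamma}\sum_{m>\varepsilon/h}m^\gamma\alpha(m)^\gamma ,$$
with $C$ independent of $\varepsilon$. Here we used the first entry of the minimum for $m\le\varepsilon/h$, and the second, together with $1/h<m/\varepsilon$, for the other $m$. The last sum tends to $0$ by Assumption 5. So $\limsup_n\Delta_n\le C\varepsilon$, and $\varepsilon$ is arbitrary. □

**Proof of Theorems 4.1 and 5.1:** Lemma 4.1 or Lemma 5.2, respectively, gives (3.1). Together with Lemma 3.1, this shows that
$$\hat f=E\hat f+S_n(1,0)/\sqrt{nh}\ \to\ f(x)>0$$
in probability. In particular $P(\hat f\ne0)\to1$. On this event, because $E\hat g-r_nE\hat f=0$,
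$$\sqrt{nh}\,\big(\hat r(x)-r_n\big)=\frac{S_n(-r_n,1)}{\hat f}=\frac{S_n\big(-r(x),1\big)+\big(r(x)-r_n\big)S_n(1,0)}{\hat f}.$$
By (3.1), the first term of the last numerator converges in law to $N\big(0,\sigma^2(x)f(x)\int K^2\big)$. The second tends to $0$ in probability, since $r_n\to r(x)$. Slutsky's theorem gives the stated limit, and $r(x)-r_n=o(h^k)$ by Lemma 3.1. □
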